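# Overfitting in Equilibrium: Nearly Tight Generalization Bounds for Inverse Variational Inequalities on Road Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The costs in an equilibrium model can be estimated by minimizing the gap of a variational inequality over $N$ observed equilibria. Bertsimas, Gupta and Paschalidis, who introduced this technique, state that the expected gap on new data exceeds the fitted gap by $O(\overline B/\sqrt N)$, where $\overline B$ is a norm bound, whatever the dimension $n$. We show that this guarantee is false and determine how much of it can be kept. For their norm-constrained kernel estimator, with a Gaussian kernel and $100\le N\le 2^{\sqrt n}$, the worst-case excess is $\overline B\min\{1,\sqrt{n/N}\}$ up to a factor $n^{o(1)}$. The lower bound holds for Wardrop equilibrium on a network with $n$ arcs and random road closures, and it applies to *every* exact optimal solution. We also treat fixed networks with affine arc costs on which only the demand varies. There, uniform convergence to accuracy $n^{-o(1)}\overline B$ can still require $n^{1-o(1)}$ observations. Moreover, a strongly monotone model can fit $n^{1/2-o(1)}$ noiseless observations exactly and yet mispredict half of all new flows by over 70%.

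## 1 Introduction

Traffic counts are easy to collect, while the costs that drivers respond to are hard to measure. Bertsimas, Gupta and Paschalidis [4] proposed to infer the costs from the counts. They describe equilibrium by a variational inequality (VI) and choose the function under which the observations come closest to solving it. The same method estimates utilities in games, and kernels make it nonparametric.

A road network can have far more arcs than there are days of data. It therefore matters that the main generalization guarantee for the method, [4, Theorem 7], depends only on a norm bound and not on the dimension. This guarantee underlies a prediction bound, [4, Theorem 8(ii)], and is restated in the survey [7]. Its proof, however, has a gap, which we describe in Section 2.2. In this paper we ask what the best valid guarantee is, and whether the structure of a game or of a road network restores the stated one.

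The two applications behave very differently. In a pricing game the stated rate is correct, however many firms there are. On a road network it can fail by a factor $n^{1/2-o(1)}$, which is nearly the most possible for any VI.

The obvious attempt at a counterexample lets each observation load a different set of about $n/N$ arcs. This does not work: the gap is then of order $n/N$ while the norm bound is of order $n/\sqrt N$, in agreement with [4]. In our examples each observation has routes through an $n^{-o(1)}$ fraction of the network, and still tests only one bit of a message hidden in the costs. The costs form an error-correcting code, and the drivers decode it by looking for shortest paths.

Previous work has identified other limits of inverse optimization. Aswani, Shen and Siddiq [1] show that gap minimization can be inconsistent under measurement noise, whereas our data are exact or arbitrarily accurate equilibria. Fatemi et al. [9] give tight rates for the probability of a mismatch, and for regret, in noiseless parametric models. Those criteria do not measure the fitted gap against a norm bound.

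The closest results come from stochastic convex optimization. Shalev-Shwartz et al. [16] showed that empirical risk minimization can fail in high dimension. Feldman [10] showed that linear dimension suffices, and used error-correcting codes to make the losses efficiently computable. Schliserman and Koren [15] proved a $\tilde\Omega(\sqrt{n/N})$ lower bound for *some* empirical minimizer in prediction with $n$ outputs. Burla and Livni [6] made *all* minimizers fail in linear dimension, through a convex term that links the sample to a codeword. We borrow the splitting of the sample into groups from [15] and the idea of a link from [6]. The losses in these papers are designed freely, typically as maxima over exponentially many vectors. Here the loss is dictated by shortest paths, and every arc used to build it counts toward the dimension.

Our contributions are the following.

1. We give a valid guarantee with rate $\overline B\sqrt{b/N}$ when the feasible sets are products of blocks of dimension at most $b$ (Theorem 1). This is a short application of Maurer's inequality [14] and serves as the benchmark.
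2. We show that the resulting general rate $\overline B\sqrt{n/N}$ is optimal up to $n^{o(1)}$ for Wardrop equilibrium with road closures (Theorem 2). For $100\le N\le 2^{\sqrt n}$ and suitable norm budgets, every exact optimal solution of the Gaussian kernel estimator overfits.
3. We construct fixed networks with affine costs and varying demand on which some exact fit to $n^{1/2-o(1)}$ observations predicts badly (Theorem 3). This refutes the prediction bound.
4. In the same model, we show that a guarantee holding uniformly over the cost family must lose a factor $n^{1/2-o(1)}$ (Theorem 4).

Section 2 recalls the estimators and Section 3 gives the upper bound. Sections 4 and 5 give the lower bounds, with and without closures, and Section 6 concludes. The longer proofs are in the Appendix.

Vectors are written in boldface, $\|\cdot\|$ is the Euclidean norm, and $x^+=\max\{x,0\}$. We write $\mathbb F_q$ for the integers modulo a prime $q$. Results of [4] are numbered as in its arXiv version.

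## 2 Inverse Variational Inequalities: Background

### 2.1 Definitions and Examples

An observation consists of a compact convex set $\mathcal F\subset\mathbb R^n$ and a point $\mathbf x\in\mathcal F$. Its *gap* under a function $\mathbf f:\mathbb R^n\to\mathbb R^n$ is
$$
\epsilon(\mathbf f,\mathbf x,\mathcal F)=\max_{\mathbf y\in\mathcal F}\ \mathbf f(\mathbf x)^T(\mathbf x-\mathbf y).
$$
The gap is nonnegative and convex in $\mathbf f$, and it vanishes exactly when $\mathbf x$ solves $\mathrm{VI}(\mathbf f,\mathcal F)$.

We are given i.i.d. observations $(\mathbf x_j,\mathcal F_j)$, $j=1,\dots,N$, whose feasible sets lie in the ball of radius $R$ about the origin. We write $\epsilon_j(\mathbf f)$ for their gaps and $\tilde\epsilon(\mathbf f)$ for the gap of a new, independent observation. Expectations of $\tilde\epsilon$ are over the new observation only.

***Nash Equilibrium.*** The set $\mathcal F$ is the product of the players' action sets. In Bertrand competition each factor is an interval of prices.

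***Wardrop Equilibrium.*** The coordinates are the arcs of a directed network, and $f_a(\mathbf x)$ is the cost of arc $a$. An observation specifies which arcs are open and the demand of each origin-destination (OD) pair. The set $\mathcal F$ consists of the total arc flows that route these demands on open arcs. It is a nonempty polyhedron, so the constraint qualification needed for duality in [4] holds.

Our open networks are always acyclic. With arc costs frozen at $\mathbf f(\mathbf x)$, we then have
$$
\epsilon=\sum_{\text{OD pairs}}\text{demand}\times\big(\text{mean cost of the routes used}-\text{cost of a cheapest route}\big),\tag{1}
$$
and every term is nonnegative.

### 2.2 The Estimators and Their Stated Guarantees

Let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel $k$ with $k(\mathbf x,\mathbf x)\le\overline K^2$. Given $1\le p<\infty$ and budgets $\kappa_i\ge0$, the nonparametric estimator analyzed in [4, Section 7] solves
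$$
\min_{\mathbf f}\ \frac1N\sum_{j=1}^N\epsilon_j(\mathbf f)^p
\quad\text{s.t.}\quad
\|f_i\|_{\mathcal H}\le\kappa_i\ \ (i=1,\dots,n),\qquad
\frac1N\sum_{j=1}^N\mathbf x_j^T\mathbf f(\mathbf x_j)=1.\tag{2}
$$
Its gaps are at most $\overline B=2R\overline K\|\boldsymbol\kappa\|$. The display in [4] squares the norm in the constraint. We use the unsquared form, on which its constant and its proof rely.

The parametric estimator minimizes the same objective over a family $\mathbf f(\cdot;\boldsymbol\theta)$, $\boldsymbol\theta\in\Theta$. For this estimator we put
$$
\overline B=2R\sup\{\|\mathbf f(\mathbf x;\boldsymbol\theta)\|:\|\mathbf x\|\le R,\ \boldsymbol\theta\in\Theta\}.
$$
The factor $R$ is omitted in [4]. Since $R\ge1$ in our parametric examples, including it only weakens the claims that we refute.

Let $z_N$ be the optimal value and $\mathbf f_N$ an optimal solution of either problem. Theorem 7 of [4] asserts that, with probability at least $1-\beta$,
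$$
\mathbb E\,\tilde\epsilon(\mathbf f_N)^p\le z_N+\frac{4p\overline B^p+2\overline B^{p/2}\sqrt{2\log(2/\beta)}}{\sqrt N}.\tag{3}
$$
Now suppose that $\mathbf f_N$ is strongly monotone with parameter $\gamma$. Theorem 8(ii) asserts that the distance from a new observation to its predicted equilibrium exceeds $\sqrt{(z_N+\alpha)/\gamma}$ with probability at most $\alpha^{-p}$ times the last term of (3).

Both claims rest on [4, Lemma 3]. For random signs $\sigma_j$, that lemma bounds $\mathbb E\sup_{\mathbf f}|\sum_j\sigma_j\epsilon_j(\mathbf f)|$ by $\overline B\sqrt N$, using only that the gaps are bounded. The step is valid for one function, but not for a supremum over functions.

## 3 Generalization Guarantees

The following replacement for (3) also allows a known additive term $\mathbf f_0$.

**Theorem 1.** *Suppose the coordinates are divided into fixed blocks of size at most $b$, and $\mathcal F$ is almost surely a product over these blocks. Let $\mathcal C$ be a class of functions $\mathbf f_0+\mathbf g$, with $\mathbf f_0$ fixed and $\|g_i\|_{\mathcal H}\le\kappa_i$. Let $\overline B\ge2R\overline K\|\boldsymbol\kappa\|$ bound the gap on $\mathcal C$. With probability at least $1-\beta$, every $\mathbf f\in\mathcal C$ satisfies*
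$$
\mathbb E\,\tilde\epsilon(\mathbf f)^p\le\frac1N\sum_{j=1}^N\epsilon_j(\mathbf f)^p+\overline B^p\left(3p\sqrt{\frac bN}+\sqrt{\frac{\log(1/\beta)}{2N}}\right).
$$

The proof is in Appendix A.1.

*Remark 1 (The two applications).* In Bertrand competition $b=1$, so Problem (2) has the rate stated in [4] for any number of firms. A flow polytope need not be a product. We can then only take $b=n$, which for $p=1$ gives an excess gap of order $\overline B\min\{1,\sqrt{n/N}\}$.

## 4 Lower Bounds: Nonparametric Estimation with Road Closures

### 4.1 Statement of the Result

Let $\Gamma(n)=\exp(C\sqrt{\log n\log\log n})$ for a sufficiently large absolute constant $C$. Thus $\Gamma(n)=n^{o(1)}$.

**Theorem 2.** *Let $n$ be sufficiently large, $100\le N\le2^{\sqrt n}$, $1\le p<\infty$ and $\delta>0$. Let $k(\mathbf x,\mathbf y)=\psi(\mathbf x-\mathbf y)$ be a kernel with $\psi(\mathbf 0)=1$ and $\psi\to0$ at infinity, such as a Gaussian kernel. There are a network with $n$ arcs, budgets $\kappa_a\ge0$, and a distribution of closures, demands and flows for which Problem (2) has the following properties.*

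*i) $\overline B\le\Gamma(n)\max\{1,\sqrt{N/n}\}$.*

*ii) One function is feasible for every sample and has gap at most $\delta$ almost surely. In particular, $z_N\le\delta^p$.*

*iii) With probability at least $0.9$, every optimal solution satisfies $\mathbb E\,\tilde\epsilon(\mathbf f_N)\ge1/12$.*

The normalization in (2) makes the average total travel cost on the sample equal to one. The gap in part iii) is therefore a constant fraction of that cost. For $p=1$ and $\delta\le1/24$ we obtain
$$
\mathbb E\,\tilde\epsilon(\mathbf f_N)-z_N\ge\frac{\overline B}{24\,\Gamma(n)}\min\left\{1,\sqrt{\frac nN}\right\},
$$
which matches Theorem 1 up to $n^{o(1)}$. For any fixed $p$, taking $N=n$ and using Jensen's inequality shows that the error term in (3) is too small by a factor $n^{1/2-o(1)}$.

We now describe the instance. It is analyzed in Appendix A.3.

### 4.2 A Code and a Switch

Fix an odd prime $q$ and an integer $h$ with $2\le h\le q$. Put
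$$
L=\lfloor q/h\rfloor,\qquad\mathcal Z=\{0,\dots,L-1\}^h\subset\mathbb F_q^h,\qquad M=L^h.
$$
For $S\subseteq\mathcal Z$, let $P_S$ be the polynomial of degree less than $L$ in each variable that equals $1$ on $S$ and $0$ on the rest of the grid. Its total degree is at most $q-2$. A univariate polynomial of such degree sums to zero over $\mathbb F_q$, so
$$
\sum_{t=1}^{q-1}P_S(\mathbf z+t\mathbf y)=-P_S(\mathbf z)\qquad\text{for all }\mathbf y,\mathbf z\in\mathbb F_q^h.\tag{4}
$$
This is the classical local decoder of the Reed-Muller code. See [12] for local decoding, and [5] for its connection with slow uniform convergence of smooth functions.

We will also need to encode. A *circuit* here is an acyclic graph of inputs and NAND gates, in which each gate has one or two predecessors and each node has at most two successors. A gate has value $1$ exactly when some predecessor has value $0$.

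**Lemma 1.** *There is a circuit with $m=O(q^{h+3})$ nodes and one input for each $\mathbf z\in\mathcal Z$ that has distinct gates $[t,\mathbf u,s,v]$, for $1\le t<q$, $\mathbf u\in\mathbb F_q^h$ and $s,v\in\mathbb F_q$, with the following property. When the input is the indicator of $S$, gate $[t,\mathbf u,s,v]$ has value $0$ if and only if $P_S(\mathbf u)=v$.*

Number the nodes $1,\dots,m$ in topological order, and let $c^S_a$ be the value of node $a$ on input $S$. Each node meets at most four wires, so greedy coloring divides the wires into seven matchings.

**Lemma 2.** *For every $\nu\ge2$ there is an acyclic network with $\nu$ entries, $\nu$ exits and $O(\nu\log\nu)$ arcs with the following property. Given disjoint sets of entries and exits, called junctions, one can open node-disjoint subnetworks, one per junction, in which every entry of the junction reaches every exit of the junction.*

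We call this network a *switch*. Both lemmas are proved in Appendix A.2.

### 4.3 The Network

Let $W=q^h+1$, an even number. The network has the following parts.

- For each $i\in\mathbb F_q^h\cup\{*\}$ there is a *main* OD pair $(o_i,d_i)$, joined by a *direct arc*.
- For each circuit node $a$ there is a *code arc* $a$ with its own two endpoints, together with a parallel *twin* arc.
- The $W$ main pairs are ordered cyclically, with $i'$ following $i$. There are *ring arcs* $o_i\to o_{i'}$ and $d_{i'}\to d_i$.
- There is one switch. Its entries are the origins $o_i$ and the heads of the code arcs. Its exits are the destinations $d_i$ and the tails of the code arcs.
- There is one isolated *marker arc*.

Direct, code and marker arcs are always open. All other arcs are closed, except as specified by the *type* of the observation.

**Decoding type $\mathbf z\in\mathcal Z$.** Form junctions $J(\mathbf y,t,s)$ for $\mathbf y\in\mathbb F_q^h$, $0\le t<q$ and $s\in\mathbb F_q$. Place code arc $[t,\mathbf z+t\mathbf y,s,v]$ from $J(\mathbf y,t-1,s)$ to $J(\mathbf y,t,s+v)$. No arc is placed twice, because $\mathbf y\mapsto\mathbf z+t\mathbf y$ is injective for $t\ne0$. Put $o_{\mathbf y}$ in $J(\mathbf y,0,0)$ and $d_{\mathbf y}$ in $J(\mathbf y,q-1,0)$. Two further junctions give pair $*$ a route through the code arc of input $\mathbf z$.

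**Seven checking types.** Each corresponds to one matching. For every wire $\{a,a'\}$ in the matching, pair $*$ receives a route through code arcs $a$ and $a'$ in series. This uses one junction at $o_*$, one at $d_*$, and one per wire.

**Two ring types.** One opens the two ring arcs of each $i$ in an odd position, and the other does so for the even positions. Such a pair $i$ can then also use the direct arc of $i'$.

**One twin type.** All twin arcs are open.

We call the last ten types *control types*. In every type the open network is acyclic, and each arc lies on routes of at most two main pairs.

Suppose that direct arcs cost $1$, code arcs cost $c^S_a$, and all other arcs are free. By (4) and the definition of a NAND gate:

**(P1)** In a checking type, a ring type, or a decoding type $\mathbf z\in S$, every route of every main pair costs at least $1$.

**(P2)** In a decoding type $\mathbf z\notin S$, every pair $\mathbf y\in\mathbb F_q^h$ has a route of cost $0$.

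### 4.4 The Data

Let $G=\lceil4N/M\rceil$. An observation has a uniformly random *group* $g\in\{1,\dots,G\}$ and an independent type. Each control type has probability $1/20$ and each decoding type has probability $1/(2M)$.

The demands depend on a large number $D$ and a small number $\eta>0$.

- Each main pair has demand $D$ and is observed on its direct arc.
- The endpoints of code arc $a$ have demand $\eta DW\omega_a$, where $\omega_a=2^{m-a}$. This demand is observed on arc $a$.
- The endpoints of the marker arc have demand $gD/G$.

The observed flow $\mathbf x^g$ thus depends only on the group, and the flows of different groups differ only on the marker arc. Choose $D$ so large that the matrix $(k(\mathbf x^g,\mathbf x^{g'}))_{g,g'}$ has its eigenvalues in $[1/2,2]$. This choice does not depend on $\eta$.

Finally, the budget is $4\sqrt G/(DW)$ on direct arcs and $8\sqrt G/(DW)$ on code arcs. It is zero on all other arcs, which are therefore known to be free.

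Informally, the twin type pushes the costs of the code arcs down, with priority given to early circuit nodes. The checking types resist this pressure, so that an optimal solution evaluates the circuit on the set $S$ of decoding types seen in each group. By (P2), the estimate then fails on every decoding type that has not been seen in that group.

*Remark 2 (Exact data and equal budgets).* The small demands and the zero budgets are needed only to make *all* optimal solutions fail. Take $\eta=0$, any $N\ge1$, and all budgets equal to $8\sqrt G/(DW)$. In each group use the costs of (P1), divided by $DW$, with $S$ the set of decoding types seen in that group. By (8) below, these values have a feasible interpolant. It has zero gap on the sample and so is optimal. At most a quarter of the $GM$ combinations of group and decoding type have been seen, so its expected gap is at least $\frac12\cdot\frac34\cdot\frac{W-1}{W}>\frac14$. The bound in part i) is unchanged.

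*Remark 3 (Approximate solutions).* Our $\eta$ is exponentially small in $m$. Unlike the result of [6], Theorem 2 makes no claim about all solutions of inverse-polynomial accuracy.

## 5 Lower Bounds: Parametric Estimation on a Fixed Network

In the traffic experiment of [4] the network stays the same and the demand changes. We now keep all arcs open and use the affine costs
$$
f_a(\mathbf x;\boldsymbol\theta)=\theta_a+x_a/\ell,\qquad\boldsymbol\theta\in[0,1]^n,\tag{5}
$$
where the slope $1/\ell$ is known and the free-flow times $\boldsymbol\theta$ are not. These functions are strongly monotone with $\gamma=1/\ell$. Theorem 1 covers them, with the constant kernel and $\kappa_a=1$.

One cannot simply replace the closures of Section 4 by congestion. The radius $R$ measures all feasible flows, including expensive ones. In an open switch all drivers could share one arc, and $\overline B$ would become too large for a counterexample. The network itself has to keep the OD pairs apart, for many different demand patterns at once.

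### 5.1 Networks That Force Straight Routes

We use the strict convexity of spheres, as Behrend [2] did for sets without arithmetic progressions. Convexity was used in a similar way by Hesse [11] to build graphs with unique paths.

For integers $U\ge1$ and $\rho\ge0$, the network $\mathrm{Step}(U,\rho)$ has nodes $(i,\mathbf u,\nu)$, where $0\le i\le h$, $\mathbf u\in\{0,\dots,U-1\}^h$ and $0\le\nu\le\rho$. We call $\mathbf u$ the *position*. With $\mathbf e_i$ the $i$th unit vector, the arcs are
$$
(i-1,\mathbf u,\nu)\to(i,\mathbf u+j\mathbf e_i,\nu+j^2)
$$
for all integers $j$ for which the right side is a node. There are at most $hU^{h+1}(\rho+1)$ arcs. The entrance $(0,\mathbf u,0)$ reaches the exit $(h,\mathbf u',\rho)$ if and only if $\|\mathbf u'-\mathbf u\|^2=\rho$, and the path is then unique.

**Lemma 3.** *Suppose a route crosses $r$ copies of $\mathrm{Step}(U,\rho)$ with total displacement $r\mathbf w$, where $\|\mathbf w\|^2=\rho$. Then its displacement in each copy is $\mathbf w$.*

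*Proof.* The displacements $\mathbf w_1,\dots,\mathbf w_r$ satisfy $\sum_t\|\mathbf w_t-\mathbf w\|^2=2r\rho-2\mathbf w^T(r\mathbf w)=0$. ∎

### 5.2 Exact Fits with Poor Predictions

A *fixed-network instance* consists of an acyclic network with all arcs open, a number $\ell$, and a distribution of demands. We require the observed flows to be the exact equilibria of (5) for a single $\boldsymbol\theta^*\in[0,1]^n$.

**Theorem 3.** *There is a sequence of fixed-network instances with $n\to\infty$ and $\overline B\le4n$, and there are integers $N_n=n^{1/2-o(1)}$, such that the following holds. For every sample of size at most $N_n$, some $\boldsymbol\theta\in[0,1]^n$ has zero gap on the sample, while with probability at least $1/2$ a new observation $\mathbf x$ satisfies*
$$
\tilde\epsilon(\mathbf f(\cdot;\boldsymbol\theta))=\mathbf x^T\mathbf f(\mathbf x;\boldsymbol\theta)=n^{1-o(1)}
\qquad\text{and}\qquad
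\|\hat{\mathbf x}-\mathbf x\|=\|\mathbf x\|/\sqrt2 .
$$
*Here $\hat{\mathbf x}$ is the unique equilibrium predicted by $\boldsymbol\theta$.*

The proof is in Appendix A.4.

*Remark 4 (Predictive power).* In these instances $\|\mathbf x\|^2/\ell$ is the same for all observations and equals $n^{1-o(1)}$. Take $p=1$, $N=N_n$ and $\alpha=\|\mathbf x\|^2/(4\ell)$. For fixed $\beta$, [4, Theorem 8(ii)] would bound the probability of $\|\hat{\mathbf x}-\mathbf x\|>\|\mathbf x\|/2$ by $n^{-1/4+o(1)}$. That probability is at least $1/2$.

### 5.3 Uniform Guarantees

For guarantees that hold over the whole family (5), we can reach a nearly linear sample size.

**Theorem 4.** *There is a sequence of fixed-network instances with $n\to\infty$ and $\overline B=n^{1+o(1)}$, and there are integers $N_n=n^{1-o(1)}$, such that every sample of size $N\le N_n$ satisfies*
$$
\sup_{\boldsymbol\theta\in[0,1]^n}\Big(\mathbb E\,\tilde\epsilon(\mathbf f(\cdot;\boldsymbol\theta))-\frac1N\sum_{j=1}^N\epsilon_j(\mathbf f(\cdot;\boldsymbol\theta))\Big)\ge n^{-o(1)}\,\overline B .
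$$

Thus the factor $\sqrt n$ in Theorem 1 cannot be replaced by $n^{1/2-c}$ for any $c>0$, even when only the demand varies.

The proof, in Appendix A.5, needs a different design. In Theorem 3 each route reads many code symbols in series, and keeping such long routes straight uses up most of the network. In Theorem 4 the symbols are read in parallel, each at the midpoint of its own two-step route. Only a few symbols can be read in this way, so we make each one more informative by storing derivatives, as in the multiplicity codes of [13].

*Remark 5 (Scope).* Our lower bounds concern gap minimization under constraints, and uniform guarantees. They are not minimax bounds. For the family (5), the gap is convex and $2R$-Lipschitz in $\boldsymbol\theta$, so a suitably chosen quadratic penalty gives expected excess gap $O(\overline B/\sqrt N)$ [16]. Penalties and constraints can therefore behave very differently. We also do not address the special model of [4] in which all arcs share one scalar congestion function. The scenario bound [4, Theorem 6], which depends on the number of parameters, is unaffected.

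## 6 Conclusion

The generalization of inverse VI estimators depends on the structure of the feasible sets. For the norm-constrained kernel estimator, the dimension-free rate survives in games whose players have action sets of bounded dimension. Road networks with closures are, up to $n^{o(1)}$, as difficult as arbitrary convex sets, and no rule for choosing among optimal solutions avoids this. For uniform guarantees, the same factor $n^{1/2-o(1)}$ is lost on a fixed network. We leave open whether the sample size in Theorem 3, which concerns exact fits on a fixed network, can also be raised to $n^{1-o(1)}$.

## References

1. Aswani, A., Shen, Z.-J.M., Siddiq, A.: Inverse optimization with noisy data. Oper. Res. 66 (2018)
2. Behrend, F.A.: On sets of integers which contain no three terms in arithmetical progression. Proc. Natl. Acad. Sci. USA 32 (1946)
3. Beneš, V.E.: Mathematical Theory of Connecting Networks and Telephone Traffic. Academic Press (1965)
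4. Bertsimas, D., Gupta, V., Paschalidis, I.Ch.: Data-driven estimation in equilibrium using inverse optimization. Math. Program. 153 (2015). arXiv:1308.3397
5. Briët, J., Dvir, Z., Gopi, S.: Outlaw distributions and locally decodable codes. arXiv:1609.06355
6. Burla, T., Livni, R.: All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350
7. Chan, T.C.Y., Mahmood, R., Zhu, I.Y.: Inverse optimization: theory and applications. arXiv:2109.03920
8. Cook, S.A.: A taxonomy of problems with fast parallel algorithms. Inform. Control 64 (1985)
9. Fatemi, P., Maskan, H., Sra, S., Mohajerin Esfahani, P.: Tight generalization bounds for noiseless inverse optimization. arXiv:2605.08866
10. Feldman, V.: Generalization of ERM in stochastic convex optimization: the dimension strikes back. arXiv:1608.04414
11. Hesse, W.: Directed graphs requiring large numbers of shortcuts. In: SODA (2003)
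12. Katz, J., Trevisan, L.: On the efficiency of local decoding procedures for error-correcting codes. In: STOC (2000)
13. Kopparty, S., Saraf, S., Yekhanin, S.: High-rate codes with sublinear-time decoding. J. ACM 61 (2014)
14. Maurer, A.: A vector-contraction inequality for Rademacher complexities. In: ALT (2016)
15. Schliserman, M., Koren, T.: Complexity of vector-valued prediction: from linear models to stochastic convex optimization. arXiv:2412.04274
16. Shalev-Shwartz, S., Shamir, O., Srebro, N., Sridharan, K.: Learnability, stability and uniform convergence. J. Mach. Learn. Res. 11 (2010)

## Appendix A: Omitted Proofs

### A.1 Proof of Theorem 1

Let $\sigma_j$ and $\sigma_{ji}$ be independent uniform signs. We use the following inequality of Maurer [14]. If real functions $\chi_j$ and vector-valued functions $\boldsymbol\phi_j$ on a set satisfy $|\chi_j(s)-\chi_j(s')|\le\|\boldsymbol\phi_j(s)-\boldsymbol\phi_j(s')\|$, then
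$$
\mathbb E\sup_s\sum_j\sigma_j\chi_j(s)\le\sqrt2\,\mathbb E\sup_s\sum_{j,i}\sigma_{ji}\phi_{ji}(s).
$$

Condition on the sample. Let $I_l$ be the blocks, and let $\Delta_{jl}$ be the diameter of the $l$th factor of $\mathcal F_j$, so that $\sum_l\Delta_{jl}^2\le4R^2$. The gap splits as $\epsilon_j=\sum_l\epsilon_{jl}$, where $\epsilon_{jl}$ is a $\Delta_{jl}$-Lipschitz function of $(g_i(\mathbf x_j))_{i\in I_l}$. Maurer's inequality and the reproducing property give
$$
\mathbb E\sup_{\mathcal C}\sum_j\sigma_j\epsilon_{jl}
\le\sqrt2\sum_{i\in I_l}\kappa_i\,\mathbb E\Big\|\sum_j\sigma_{ji}\Delta_{jl}k(\mathbf x_j,\cdot)\Big\|_{\mathcal H}
\le\sqrt{2b}\,\overline K\,\|\boldsymbol\kappa_{I_l}\|\Big(\sum_j\Delta_{jl}^2\Big)^{1/2}.
$$
Summing over $l$ and using Cauchy-Schwarz, we get $\mathbb E\sup_{\mathcal C}\sum_j\sigma_j\epsilon_j\le\overline B\sqrt{2bN}$.

The map $u\mapsto u^p$ is $p\overline B^{p-1}$-Lipschitz on $[0,\overline B]$. By symmetrization and scalar contraction,
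$$
\mathbb E\sup_{\mathcal C}\Big(\mathbb E\,\tilde\epsilon^{\,p}-\frac1N\sum_j\epsilon_j^p\Big)\le2\sqrt2\,p\,\overline B^p\sqrt{b/N}.
$$
Changing one observation changes this supremum by at most $\overline B^p/N$. The bounded differences inequality completes the proof. ∎

### A.2 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Represent an element of $\mathbb F_q$ by $q$ indicator bits. An input bit is converted to this form with $O(q)$ gates. For a fixed $\lambda$, the operation $(u,v)\mapsto u+\lambda v$ takes $O(q^2)$ gates by table lookup.

Extend $P_S$ from $\mathcal Z$ to $\mathbb F_q^h$ by interpolating in one variable at a time. Each of the $h$ rounds computes at most $q^h$ linear combinations of $L$ known values. This takes at most $hLq^h\le q^{h+1}$ operations, and hence $O(q^{h+3})$ gates. Each of the fewer than $q^{h+3}$ required gates is the negation of one indicator bit. Finally, binary trees of double negations reduce the number of successors to two, at a constant cost per wire. ∎

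*Proof of Lemma 2.* Let $\nu'$ be the least power of two with $\nu'\ge2\nu$. A Beneš network [3] is acyclic, has $\nu'$ inputs, $\nu'$ outputs and $O(\nu'\log\nu')$ arcs, and realizes every bijection from inputs to outputs by node-disjoint paths.

Take a directed line on $\nu'$ nodes. Let one Beneš network lead from the entries to the line, and a second from the line to the exits. Assign each junction a block of consecutive line nodes, one for each of its members, with its entries first. Open the line arcs inside each block and the Beneš paths that connect the members to their line nodes. ∎

### A.3 Proof of Theorem 2

**Size.** The network has $O((W+m)\log(W+m))\le C_0q^{h+5}$ arcs, for an absolute constant $C_0$. Given $n$, set
$$
h=\Big\lceil\sqrt{\log n/\log\log n}\Big\rceil,\qquad X=(n/C_0)^{1/(h+5)},
$$
and choose a prime $q\in[X/2,X]$. Add permanently closed arcs with zero budget until there are exactly $n$ arcs. Since $L\ge X/(4h)$,
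$$
W\ge M\ge\frac{n}{C_0X^5(4h)^h}=n\exp\big(-O(\sqrt{\log n\log\log n})\big).\tag{6}
$$
For small $\eta$, no feasible flow exceeds $3D$ on any arc, so we may take $R=3D\sqrt n$. Also $\overline K=1$. Hence
$$
\overline B\le48\,\frac nW\sqrt G\le48\,\frac nM\sqrt{1+4N/M},
$$
and (6) gives part i).

**Notation.** We now fix everything except $\eta$ and let $\eta\to0$. Constants in $O(\cdot)$ may depend on $n$, $N$ and $p$, but not on $\eta$, the sample, or the choice of optimal solution.

For a function $\mathbf f$ within the budgets, write
$$
\phi_a=DWf_a,\qquad\theta_{g,a}=\phi_a(\mathbf x^g),\qquad\tau_g=\frac1W\sum_i\theta_{g,i},\qquad\Lambda_g=\sum_{a=1}^m\omega_a\theta_{g,a}^+,
$$
where $i$ ranges over the direct arcs. All these values are $O(1)$.

By (1), the gap in the twin type is $\eta\Lambda_g$. In any other type, the gap is the average over main pairs $i$ of $\theta_{g,i}$ minus the least $\theta_g$-cost of a route of $i$. If group $g$ has $N_g$ observations, the normalization in (2) reads
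$$
\mathcal N(\mathbf f):=\sum_g\frac{N_g}N\Big(\tau_g+\eta\sum_{a=1}^m\omega_a\theta_{g,a}\Big)=1.\tag{7}
$$
The eigenvalue bounds on the kernel matrix imply that every $\phi\in\mathcal H$ and every $\mathbf v\in\mathbb R^G$ satisfy
$$
\|(\phi(\mathbf x^g))_g\|\le\sqrt2\,\|\phi\|_{\mathcal H},\qquad
\min\{\|\phi\|_{\mathcal H}:\phi(\mathbf x^g)=v_g\ \text{for all }g\}\le\sqrt2\,\|\mathbf v\|.\tag{8}
$$

**A good function.** By (8), the budgets admit a function $\mathbf f^\circ$ with $\theta_{g,a}=2$ on all direct and code arcs. Its gap is $O(\eta)$ in the twin type and zero in all other types. The value $\mathcal N(\mathbf f^\circ)\ge2$ does not depend on the sample. Thus $\mathbf f^\circ/\mathcal N(\mathbf f^\circ)$ is always feasible. This proves part ii) for small $\eta$ and shows that $z_N=O(\eta^p)$.

**A typical sample.** Let $\mu=N/G\le M/4$. Consider the event that every group contains all ten control types and has $N_g\le2\mu$. By the union and Chernoff bounds, it fails with probability at most
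$$
G\big(10e^{-\mu/20}+e^{-\mu/3}\big).
$$
If $G=1$, then $\mu=N\ge100$ and this is less than $0.1$. If $G\ge2$, then $\mu\ge M/8$ and $G\le2^{\sqrt n}$, so by (6) it is less than $0.1$ for large $n$.

Assume the event from now on. Let $S_g$ be the set of decoding types seen in group $g$. Then $|S_g|\le M/2$ and $N_g/N\le2/G$. Let $\mathbf f_N$ be any optimal solution, and let $\phi,\theta,\tau,\Lambda$ refer to it.

**Constraints implied by the sample.** Since $z_N=O(\eta^p)$, every gap in the sample is $O(\eta)$. The ring types give $\theta_{g,i}\le\theta_{g,i'}+O(\eta)$ around the whole cycle. Therefore
$$
\theta_{g,i}=\tau_g+O(\eta)\quad\text{for every direct arc }i.\tag{9}
$$
The routes of pair $*$ in the checking and decoding types then give
$$
\theta_{g,a}^++\theta_{g,a'}^+\ge\tau_g^+-O(\eta)\ \text{ for each wire }\{a,a'\},\qquad
\theta_{g,a}^+\ge\tau_g^+-O(\eta)\ \text{ for each input }a\in S_g.\tag{10}
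$$

The next step is a linear version of the evaluation of a circuit by a lexicographically first maximal independent set [8]. Define
$$
\Lambda'_g=\tau_g^+\sum_{a=1}^m\omega_ac_a^{S_g},\qquad
\xi_g=\sum_{a:\,c_a^{S_g}=0}\theta_{g,a}^+ .
$$
A node of value $1$ is either an input in $S_g$ or a gate with a predecessor of value $0$. For each node $a$ of value $1$, choose one corresponding inequality in (10), multiply it by $\omega_a$, and add the results.

In this sum, a node $a'$ of value $0$ has coefficient at most $\sum_{a>a'}\omega_a=\omega_{a'}-1$. The left side is thus at most $\Lambda_g-\xi_g$, and we obtain
$$
\Lambda_g\ge\Lambda'_g+\xi_g-O(\eta).\tag{11}
$$

**A competitor.** Define $\mathbf f'$ through its scaled components as follows. Every direct arc receives $\bar\phi=W^{-1}\sum_i\phi_i$, which has norm at most $4\sqrt G$ and takes the values $\tau_g$. Code arc $a$ receives the interpolant of least norm of the values $\tau_g^+c_a^{S_g}$. By (8), this norm is at most
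$$
\sqrt2\,\|\boldsymbol\tau\|\le2\|\bar\phi\|_{\mathcal H}\le8\sqrt G.
$$
All other components are zero, so $\mathbf f'$ respects the budgets.

By (P1), $\mathbf f'$ has zero gap on every observation in the sample that is not of twin type. This includes groups with $\tau_g<0$, where the direct arcs share one negative cost and all other arcs are free. Its gap in the twin type is $\eta\Lambda'_g$.

By (7), $\mathcal N(\mathbf f')=1+O(\eta)$. Mixing $\mathbf f'$ with $\mathbf f^\circ$ or with $\mathbf 0$, with weight $O(\eta)$, restores the normalization. By convexity, the resulting feasible function has gap at most $\eta(\Lambda'_g+O(\eta))$ on twin observations and zero on the rest of the sample.

Let $\pi_g\ge1/N$ be the fraction of the sample that has group $g$ and twin type. Optimality of $\mathbf f_N$ gives, after division by $\eta^p$,
$$
\sum_g\pi_g\Lambda_g^p\le\sum_g\pi_g(\Lambda'_g)^p+O(\eta).
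$$
On the other hand, (11) and boundedness give $\Lambda_g^p\ge(\Lambda'_g)^p+\xi_g^p-O(\eta)$. Hence
$$
\xi_g=O(\eta^{1/p})\quad\text{for every }g.\tag{12}
$$

**The gap on new data.** Consider an observation with group $g$ and decoding type $\mathbf z\notin S_g$. By (P2), each of the $W-1$ pairs $\mathbf y$ has a route of $\theta_g$-cost at most $\xi_g$. By (9), (12) and nonnegativity, the gap is at least $\frac34\tau_g^+-O(\eta^{1/p})$.

For each $g$, such observations have total probability at least $1/(4G)$. Moreover, (7) and $N_g/N\le2/G$ give
$$
\frac1G\sum_g\tau_g^+\ge\frac12\sum_g\frac{N_g}N\tau_g=\frac12-O(\eta).
$$
Therefore $\mathbb E\,\tilde\epsilon(\mathbf f_N)\ge\frac3{32}-O(\eta^{1/p})$, which exceeds $1/12$ for small $\eta$. ∎

### A.4 Proof of Theorem 3

**The code.** Let $h\to\infty$, and set $L=2^h$, $r=hL$ and $U=2rL$. Choose a prime $q$ with $r<q\le2r$. By the pigeonhole principle, some set $\mathcal Z\subseteq\{0,\dots,L-1\}^h$ with $M\ge L^h/(hL^2)$ points has a common squared norm $\rho$.

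For $S\subseteq\mathcal Z$, let $P_S$ be the polynomial over $\mathbb F_q$, of degree less than $L$ in each variable, that equals the indicator of $S$ on the grid. Let $Q_S$ be the homogeneous polynomial of degree $r$ in $h+1$ variables with $Q_S(1,\mathbf z)=P_S(\mathbf z)$.

The polynomial $t\mapsto Q_S(t,\mathbf y+t\mathbf z)$ has degree at most $r$, and its coefficient of $t^r$ is $P_S(\mathbf z)$. Taking the $r$th finite difference, with $\lambda_t=(-1)^{r-t}\binom rt$, gives
$$
\sum_{t=0}^r\lambda_tQ_S(t,\mathbf y+t\mathbf z)=r!\,P_S(\mathbf z)\quad\text{in }\mathbb F_q.\tag{13}
$$
Note that $r!\ne0$ in $\mathbb F_q$.

**The network.** For $0\le t\le r$, $\mathbf u\in\{0,\dots,U-1\}^h$ and $s\in\mathbb F_q\cup\{\infty\}$, create nodes $(t,\mathbf u,s)^-$ and $(t,\mathbf u,s)^+$. Connect them as follows.

- For $s,v\in\mathbb F_q$, add a *reading arc* $(t,\mathbf u,s)^-\to(t,\mathbf u,s+v)^+$. Also add the arc $(t,\mathbf u,\infty)^-\to(t,\mathbf u,\infty)^+$.
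- For each $s$ and each $t<r$, place a copy of $\mathrm{Step}(U,\rho)$ with entrances $(t,\cdot,s)^+$ and exits $(t+1,\cdot,s)^-$.
- Add origins $o_{\mathbf u}$ and destinations $d_{\mathbf u}$, with arcs $o_{\mathbf u}\to(0,\mathbf u,s)^-$ and $(r,\mathbf u,s)^+\to d_{\mathbf u}$ for $s\in\{0,\infty\}$.

We call the part with $s=\infty$ the *highway*. The network is layered, and every route from an origin to a destination has $\ell=r(h+1)+3$ arcs. We use this $\ell$ in (5). The number of arcs satisfies $U^h\le n\le U^h(hL)^{O(1)}$, so $n=L^{(2+o(1))h}$ and $M=n^{1/2-o(1)}$.

**The data.** Draw $\mathbf z$ uniformly from $\mathcal Z$. For each $\mathbf y\in\{0,\dots,rL-1\}^h$, send one unit from $o_{\mathbf y}$ to $d_{\mathbf y+r\mathbf z}$. There are $T=(U/2)^h=n^{1-o(1)}$ such pairs.

By Lemma 3, the position of any route of pair $\mathbf y$ in a given layer is $\mathbf y$ plus a vector that depends only on $\mathbf z$ and the layer. Different pairs therefore cannot share an arc. Hence we may take $R=\sqrt n$, and $\overline B\le4n$.

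Let $\boldsymbol\theta^*$ be $1$ on reading arcs and $0$ elsewhere. If all pairs take the highway, each pays $1$, and every other route costs at least $1$. This flow $\mathbf x$ is thus the equilibrium of $\boldsymbol\theta^*$, and $\|\mathbf x\|^2=T\ell$.

**The fit.** Put $N_n=\lfloor M/2\rfloor$, and let $S$ be the set of values of $\mathbf z$ in the sample. Set $\theta_a=1$ on each reading arc with $v\ne\lambda_tQ_S(t,\mathbf u)$, and $\theta_a=0$ on all other arcs.

A route off the highway starts and ends with $s=0$. By (13), it can avoid all arcs with $\theta_a=1$ only if $\mathbf z\notin S$, and in that case each pair has exactly one such route. Consequently, the gap is zero for $\mathbf z\in S$. For $\mathbf z\notin S$, which has probability at least $1/2$, the gap is $T=\mathbf x^T\mathbf f(\mathbf x;\boldsymbol\theta)$.

In the latter case, split each pair equally between its highway route and the route just found. These routes share no arc and each costs $1/2$, while every other route costs at least $1$. This flow is therefore the equilibrium $\hat{\mathbf x}$, which is unique by strong monotonicity. It satisfies $\|\hat{\mathbf x}-\mathbf x\|^2=2T\ell/4=\|\mathbf x\|^2/2$. ∎

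### A.5 Proof of Theorem 4

**The code.** Let $q\to\infty$ through the primes, and set
$$
h=q^2,\qquad\mathcal T=\mathbb F_q\setminus\{0,1\},\qquad L=q-2,\qquad\mathcal Z=\{0,\dots,L-1\}^h,\qquad M=L^h.
$$
For $S\subseteq\mathcal Z$, let $P_S$ again interpolate the indicator of $S$, with degree less than $L$ in each variable. Define its Hasse derivatives by $P_S(\mathbf u+\mathbf w)=\sum_{\boldsymbol\alpha}P_S^{(\boldsymbol\alpha)}(\mathbf u)\mathbf w^{\boldsymbol\alpha}$.

The polynomial $t\mapsto P_S(\mathbf z+t\mathbf y)$ has degree less than $hL$. Its $i$th Taylor coefficient at $t$ is $\sum_{|\boldsymbol\alpha|=i}\mathbf y^{\boldsymbol\alpha}P_S^{(\boldsymbol\alpha)}(\mathbf z+t\mathbf y)$. A polynomial of degree less than $hL$ is determined linearly by its first $h$ Taylor coefficients at the $L$ points of $\mathcal T$. Hence there are constants $\lambda_{t,i}\in\mathbb F_q$ such that, for all $S$, $\mathbf y$ and $\mathbf z$,
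$$
P_S(\mathbf z)=\sum_{t\in\mathcal T}A_t,\qquad\text{where}\qquad
A_t=\sum_{|\boldsymbol\alpha|<h}\lambda_{t,|\boldsymbol\alpha|}\,\mathbf y^{\boldsymbol\alpha}P_S^{(\boldsymbol\alpha)}(\mathbf z+t\mathbf y).\tag{14}
$$
List the multi-indices in this sum as $\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_J$, where $J=\binom{2h-1}h\le4^h$.

**The network.** For $\mathbf u\in\mathbb F_q^h$, let $\langle\mathbf u\rangle\in\{0,\dots,q-1\}^h$ be its integer representative. The network is a disjoint union of components, one for each pair $(\mathbf v,\boldsymbol\rho)$ with
$$
\mathbf v\in\mathbb F_q^{\mathcal T},\qquad\sum_tv_t=0,\qquad\boldsymbol\rho\in\{0,\dots,hq^2\}^{\mathcal T}.
$$
A component has origins $o_{\mathbf y}$ and destinations $d_{\mathbf w}$ for $\mathbf y,\mathbf w\in\mathbb F_q^h$. They are joined by one *corridor* for each $t\in\mathcal T$.

Corridor $t$ contains two copies of $\mathrm{Step}(2q,\rho_t)$. An arc leads from $o_{\mathbf y}$ to entrance $2\langle(t-1)\mathbf y\rangle$ of the first copy. An arc leads from exit $2\langle\mathbf w\rangle$ of the second copy to $d_{\mathbf w}$. Each exit $\mathbf u$ of the first copy is joined to entrance $\mathbf u$ of the second by its own *gadget*.

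A gadget has nodes $(j,s)$ for $0\le j\le J$ and $(j,s,c)$ for $1\le j\le J$, where $s,c\in\mathbb F_q$. Its arcs are the *selector arcs* $(j-1,s)\to(j,s,c)$ and the *reading arcs* $(j,s,c)\to(j,s')$ for all $s'\in\mathbb F_q$. It is entered at $(0,0)$, and it is left by an arc from any node $(J,s)$ with $s\ne v_t$.

Each component also has a *highway*. This is an additional copy of corridor $2$ in which every gadget is replaced by a single arc. Highway routes have $\ell=2h+3$ arcs, and we use this $\ell$ in (5).

The network is acyclic. It has $e^{O(q\log q)}$ components, each with at most $(2q)^h4^hq^{O(1)}$ arcs. Thus $q^h\le n\le q^he^{O(h)}$, so both $q^h$ and $M$ are $n^{1-o(1)}$.

**The data.** Draw $\mathbf z$ uniformly from $\mathcal Z$. For each $\mathbf y\in\mathbb F_q^h$, put
$$
\rho_t=\|\langle\mathbf z+\mathbf y\rangle-\langle(t-1)\mathbf y\rangle\|^2,\qquad t\in\mathcal T.
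$$
In each of the $q^{L-1}$ components with this $\boldsymbol\rho$, send one unit from $o_{\mathbf y}$ to $d_{\mathbf z+\mathbf y}$. We call this the main pair $(\mathbf y,\mathbf v)$.

By Lemma 3 with $r=2$, every route of this pair in corridor $t$ passes through the gadget at position $\langle\mathbf z+\mathbf y\rangle+\langle(t-1)\mathbf y\rangle$. This position is congruent to $\mathbf z+t\mathbf y$ modulo $q$. Along the route, the $i$th coordinate of the position is congruent to one of
$$
2(t-1)y_i,\qquad z_i+ty_i,\qquad2(z_i+y_i),
$$
and the layer determines which. Since $q$ is odd and $t\notin\{0,1\}$, the position determines $\mathbf y$. Different main pairs therefore cannot share an arc or a gadget.

We also add local traffic. In the gadget available to $(\mathbf y,\mathbf v)$ in corridor $t$, place demand $\ell$ between the endpoints of every selector arc with $c\ne\lambda_{t,|\boldsymbol\alpha_j|}\mathbf y^{\boldsymbol\alpha_j}$. The selector arc is the only route for this demand. Local traffic thus contributes no gap, and it raises the cost of its arc by $1$.

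No feasible flow exceeds $\ell+1$ on any arc. Hence we may take $R=(\ell+1)\sqrt n$, and $2n\le\overline B\le6(\ell+1)n=n^{1+o(1)}$.

Let $\boldsymbol\theta^*$ be $1$ on reading arcs and $0$ elsewhere. If all main pairs take the highway, each pays $1$, and every other route costs at least $1$. This flow is therefore the equilibrium of $\boldsymbol\theta^*$, and it is the observed flow.

**The deviation.** For $S\subseteq\mathcal Z$, define $\boldsymbol\theta^S$ as follows. A reading arc $(j,s,c)\to(j,s')$ in a gadget at position $\mathbf u$ has $\theta_a^S=1$ if $s'-s\ne c\,P_S^{(\boldsymbol\alpha_j)}(\mathbf u)$. All other entries are $0$.

At the observed flow, the highway costs $1$ and every other route of a main pair has a nonnegative integer cost. A route of cost zero in corridor $t$ must avoid the local traffic and all arcs with $\theta^S_a=1$. Within the gadget exactly one path from $(0,0)$ to the last layer does so, and it ends at $(J,A_t)$. Such a route therefore exists if and only if $A_t\ne v_t$.

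It follows that pair $(\mathbf y,\mathbf v)$ contributes gap $0$ if $\mathbf v=(A_t)_{t\in\mathcal T}$, and gap $1$ otherwise. By (14), for each $\mathbf y$ the first case occurs for exactly one admissible $\mathbf v$ if $P_S(\mathbf z)=0$, and for none if $P_S(\mathbf z)=1$. The total gap is thus
$$
q^h\big(q^{L-1}-1+\mathbf 1\{\mathbf z\in S\}\big).
$$

Put $N_n=\lfloor M/2\rfloor$, and take $S$ to be the set of values of $\mathbf z$ that are absent from the sample. The expected gap of $\boldsymbol\theta^S$ then exceeds its empirical gap by
$$
q^h\,|S|/M\ge q^h/2=n^{-o(1)}\,\overline B.\qquad∎
$$
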